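# Learning from Soft Bags in Polynomial Time: One Factor of the Bag Size per Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The computational cost of multiple instance learning from soft bags is studied. A bag holds up to $N$ instances from a positive and a negative source, and its composition follows an arbitrary law. Its label changes sign at $r$ unknown thresholds on the number of positive instances. For fixed $r$ and any two sources separated by a halfspace on $d$-bit instances, a polynomial-time algorithm is shown to reach bag error $\varepsilon$ from $N^{r+o(1)}\mathrm{poly}(d)/\varepsilon^{1+o(1)}$ bags. The same holds for every instance class that is efficiently learnable from statistical queries. If compositions stay at distance $g\le\sqrt N$ from the thresholds, $N^r$ improves to $(N/g^2)^r$. Lower bounds for statistical query algorithms have the same exponents, although $O(d\log N)$ bags give constant error when computation is unlimited.

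## 1. Introduction

In multiple instance learning (MIL) [9], labels are given to bags of instances. The conventional rule declares a bag positive as soon as one instance is. Li and Vasconcelos [16] observed that annotators report the concepts that dominate an image, so that negative bags contain positive instances too. They modeled this with *soft bags*, which are positive when at least $\mu$ instances come from the positive source. Weidmann *et al.* [19] had also considered rules under which this count must lie in an interval.

The analysis of [16] starts from a known instance separator and asks when the mean score of the top instances separates the bags. Its guarantee for all pairs of bags requires a gap in composition proportional to $\mu$. The separator itself is fitted by local search on a non-convex objective. This leaves open whether soft bags can be learned efficiently from few labels, and what softness costs. The difficulty is that one instance in $N$ can decide the label, while sums of instance scores fluctuate by $\sqrt N$.

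We address these questions in the model of [16], for rules with any fixed number of thresholds. No margin, parametric form or law of composition is assumed. Table 1 summarizes the results. Softness leaves the exponent of $N$ unchanged, whereas each further threshold raises it by one.

**Table 1.** Bags needed for constant error with halfspaces in dimension $N^{o(1)}$. The last column concerns statistical query algorithms.

| labeling rule | unlimited time [17] | polynomial time | lower bound |
|---|---|---|---|
| at least $\mu$ positives, any $\mu$ | $N^{o(1)}$ | $N^{1+o(1)}$ | $N^{1-o(1)}$ |
| count in a fixed interval | $N^{o(1)}$ | $N^{2+o(1)}$ | $N^{2-o(1)}$ |
| worst rule with $r$ thresholds and gap $g$ | $N^{o(1)}$ | $(N/g^2)^rN^{o(1)}$ | $(N/g^2)^rN^{-o(1)}$ |

## 2. Related Works

For conventional MIL with i.i.d. instances, Blum and Kalai [5] gave reductions to learning with noise and to statistical queries (SQ) [14]. For rectangles, their bound is linear in $N$. Sabato and Tishby [17] showed that the sample complexity is logarithmic in $N$ for every labeling rule. Their efficient algorithm needs an agnostic instance learner, which is not available for general halfspaces. When instances are arbitrarily dependent, MIL is as hard as learning DNF formulas, already for rectangles [1].

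With one threshold and bags of equal size, the instances of positive and negative bags form two mixtures of the sources, as in [18]. This gives a simple polynomial-time learner. However, the mixing proportions may differ by only $1/N$, and the instance error must be driven to about $1/N$, so the direct analysis costs at least $N^3$ bags. With two thresholds the mixtures can coincide. We know of no earlier polynomial-time guarantee for that case with general linearly separable sources. Brahmbhatt *et al.* [7] used statistics of pairs within a bag to learn halfspaces from known label proportions, for Gaussian data.

Several ingredients are borrowed. Our classifier has the two-level form of [19]: a decision tree on instances, followed by a rule on the histogram of leaves. The measure of progress of the tree resembles that of [15]. The pruning step is a form of outlier removal [3, 10]. Running an SQ learner on uninformative answers to obtain a weak predictor goes back to [4]. The lower bound uses the correlation method and planted coordinates of [12], with moment matching as in [8].

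## 3. Definitions

Instances lie in $\mathcal X=\{0,1\}^d$, and $d,N\ge2$. The positive source $P^+$ is supported on $f^{-1}(1)$ and the negative source $P^-$ on $f^{-1}(0)$, for an unknown $f$ in a class $\mathcal C$.

**Definition 1.** *A soft bag $B$ is sampled as follows. A pair $(N_B,K_B)$ with $0\le K_B\le N_B\le N$ is drawn from an arbitrary law. Then $K_B$ instances are drawn from $P^+$ and $N_B-K_B$ from $P^-$, all independently, and shown in random order.*

**Definition 2.** *A rule with $r$ thresholds assigns the label $y_B=\operatorname{sign}Q_B(K_B)$, where*
$$Q_B(k)=\pm\prod_{i=1}^r\big(k-t_i(N_B)\big).$$
*The sign is fixed and each $t_i:[0,N]\to[0,N]$ is affine. The problem has dilution at most $\Gamma$ if, almost surely,*
$$\prod_{i=1}^r\Big(1+\frac{N}{(K_B-t_i(N_B))^2}\Big)\le\Gamma. \tag{1}$$

The rule of [16] has $r=1$ and $t_1=\mu-\frac12$, and thresholds proportional to $N_B$ give its variant for proportions. Any function of $K_B$ with $r$ sign changes has half-integer thresholds, so one can take $\Gamma=(1+4N)^r$. If $K_B$ stays at distance at least $g$ from all thresholds, we say that the *gap* is $g$, and one can take $\Gamma=(1+N/g^2)^r$.

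**Definition 3.** *The class $\mathcal C$ is SQ learnable if an algorithm $\mathcal L$ does the following for every $\theta\in(0,\frac12]$, every $f\in\mathcal C$ and every distribution of $x$. It asks at most $q$ queries $\chi:\mathcal X\times\{0,1\}\to\{0,1\}$, each answered by any number within $\tau\le1$ of $\mathbb E\chi(x,f(x))$. With probability $2/3$ it outputs $h:\mathcal X\to\{0,1\}$ of error at most $\theta/4$. Queries and outputs are circuits, and $q$, $1/\tau$ and the running time are polynomial in $d/\theta$.*

Halfspaces are SQ learnable [3, 11, 2]. A fixed-point number is linear in its bits, so this covers strictly linearly separable sources of finite precision. Throughout, $r$ is fixed, and implicit constants may depend on $r$ and $\mathcal L$.

## 4. Learnability of Soft Bags

### 4.1. Learning in Polynomial Time

**Theorem 1** (Efficient learnability)**.** *Let $\mathcal C$ be SQ learnable and $\varepsilon,\delta\in(0,\frac12)$. There is an algorithm that, given $N,r,\Gamma,\varepsilon,\delta$, uses*
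$$\frac{\Gamma}{\varepsilon}\;d^{O(1)}\exp\Big(O\Big(\sqrt{\log\tfrac{\Gamma N}{\varepsilon\delta}}\Big)\Big)$$
*labeled bags and time polynomial in $d,N,\Gamma,1/\varepsilon,1/\delta$. On every problem with $r$ thresholds and dilution at most $\Gamma$, it returns, with probability at least $1-\delta$, a bag classifier of error at most $\varepsilon$.*

All proofs are in the supplemental material, after the references.

The algorithm is not told the sources, the thresholds or the law of composition. By (1), a threshold contributes more than a constant to $\Gamma$ only when it lies within $\sqrt N$ of the count. In particular, a gap of $\sqrt N$ brings the dependence on bag size down to $N^{o(1)}$.

### 4.2. Optimality of the Exponents

An SQ algorithm accesses labeled bags through the oracle $\mathrm{VSTAT}(m)$ of [12]. Given a $[0,1]$-valued function of $(B,y_B)$ with mean $v$, the oracle returns $v$ up to an error of $\max\{1/m,\sqrt{v(1-v)/m}\}$. This is the accuracy provided by $m$ bags.

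**Theorem 2** (Query lower bound)**.** *There is a dimension $d=N^{o(1)}$ for which the following holds as $N\to\infty$. Suppose an algorithm makes $N^{O(1)}$ queries to $\mathrm{VSTAT}(m)$ and reaches bag error $1/20$ with probability $2/3$, for all sources separated by a halfspace. Then, for a suitable law of composition:*

1. *the rule $K_B\ge\mu$ requires $m\ge N^{1-o(1)}$, for every $1\le\mu\le N$;*
2. *the rule $\mu_1\le K_B\le\mu_2$ requires $m\ge N^{2-o(1)}$, for all fixed $1\le\mu_1\le\mu_2$;*
3. *for every $1\le g\le c_r\sqrt N$, where $c_r>0$ is a constant, some rule with $r$ thresholds and gap $g$ requires $m\ge(N/g^2)^rN^{-o(1)}$.*

*This holds even if the rule and the law of composition are known.*

For a known rule, the bag classifiers induced by halfspaces have VC dimension $O(d\log N)$ [17, Theorem 6]. The obstacle in Theorem 2 is therefore computational. Since $r$ is arbitrary, no single polynomial in $N$ serves SQ algorithms for all count-based rules.

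## 5. A Learning Algorithm for Soft Bags

### 5.1. Representation by Histograms

Let $\Pi$ be a partition of $\mathcal X$ into at most $L$ cells, and draw $m$ bags. Write $n_c(B)$ for the number of instances of $B$ in cell $c$, and $J_c(B)$ for the hidden number of positive ones. Both are viewed as vectors in $\mathbb R^m$. The *histogram* of $B$ is $(n_c(B))_{c\in\Pi}$.

Define the fitted positive rate of a cell and the residual of an instance by
$$\eta_c=\frac{\langle n_c,J_c\rangle}{\|n_c\|^2}\in[0,1],\qquad u(x)=f(x)-\eta_c\quad(x\in c),$$
with $\eta_c=0$ if $n_c=0$. For functions $\psi_1,\dots,\psi_j$ and a bag $B=\{x_i\}$, put
$$[\psi_1,\dots,\psi_j]_B=\sum_{i_1,\dots,i_j\text{ distinct}}\psi_1(x_{i_1})\cdots\psi_j(x_{i_j}).$$
The *residual moment* of a tuple $\mathbf c=(c_1,\dots,c_j)\in\Pi^j$ is
$$R_{\mathbf c}(B)=[u1_{c_1},\dots,u1_{c_j}]_B.$$
For $j=1$ it equals $U_c(B)=J_c(B)-\eta_cn_c(B)$. The algorithm observes none of $J_c$, $\eta_c$ or $R_{\mathbf c}$.

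### 5.2. Fitting and Splitting

A positive and a negative bag with the same histogram must differ, within some cell, in their numbers of positive instances. The next result extends this observation to any failure of a polynomial in the histogram to fit the labels.

**Theorem 3** (Fit or contrast)**.** *A deterministic polynomial-time procedure, given only the labels and histograms, returns one of the following.*

1. *A polynomial of degree at most $r$ in the histogram, whose sign is correct on all but $\varepsilon m/2$ bags.*
2. *An orthonormal family $\mathcal W\subset\mathbb R^m$ with the following property. If $W\ge\sqrt N$ and $|U_c(B)|\le W$ for all $c,B$, then some $w\in\mathcal W$, $1\le j\le r$ and $\mathbf c\in\Pi^j$ satisfy*
$$|\langle w,R_{\mathbf c}\rangle|\ge\Omega(W^j)\Big(\frac{\sqrt N}{LW}\Big)^{4r}\sqrt{\frac{\varepsilon m}{\Gamma\Lambda}},\qquad\Lambda=\ln(1+m^2N^{2r}\Gamma). \tag{2}$$

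A large contrast of this kind can replace instance labels in one cell. Let $P_c^\pm$ be the sources conditioned on $c$. If one source has no mass in $c$, set its conditional law equal to the other. Put $\Delta_c(\phi)=\mathbb E_{P_c^+}\phi-\mathbb E_{P_c^-}\phi$.

**Theorem 4** (Splitting)**.** *For $\theta,\delta'\in(0,\frac12]$ there are a number $A\ge1$, polynomial in $d/\theta$ and $\log(mNL/\delta')$, and a polynomial-time procedure $\mathrm{Split}(\mathcal W,j,W)$ with the following guarantee. Condition on all counts $n_c,J_c$, and fix an orthonormal family $\mathcal W$, an order $1\le j\le r$ and $W\ge\sqrt N$. Suppose that $j=1$, or that $|U_c(B)|\le W$ for all $c,B$. Then, with probability at least $1-\delta'$:*

1. *the procedure either fails, or returns a cell $c$ that contains sampled instances of both types and a classifier $h$ with $|\Delta_c(h)|\ge1-\theta$;*
2. *it does not fail if $|\langle w,R_{\mathbf c}\rangle|\ge AW^j$ for some $w\in\mathcal W$ and $\mathbf c\in\Pi^j$.*

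### 5.3. Learning

The cells are the leaves of a decision tree, which starts as a single leaf. Each round draws $m$ fresh bags and proceeds as follows.

1. Apply Theorem 3. If it gives a polynomial, output its sign and stop. Otherwise keep $\mathcal W$.
2. Call Split with the standard basis of $\mathbb R^m$, $j=1$ and $W=\sqrt N$.
3. If that fails, call $\mathrm{Split}(\mathcal W,j,A\sqrt N)$ for $j=1,\dots,r$, until one call succeeds.
4. Divide the returned cell according to the returned classifier.

Step 2 uses any single bag with an unusually large residual. Its failure certifies the bound on $U_c$ that step 3 needs. The instance learner is only ever asked for the modest error $\theta$. Errors multiply along the branches of the tree, so the tree reaches high accuracy without any statistic being estimated to high precision.

## 6. Conclusion

Soft bags with separable sources are learnable in polynomial time from a nearly linear number of bags, whatever their threshold and composition. In the worst case, each further threshold costs another factor of $N$. Three limitations should be noted. The lower bound concerns SQ algorithms at constant error, and does not cover all algorithms that, like ours, inspect individual bags. The output is a two-level classifier rather than a single halfspace. Finally, no attempt was made to optimize the exponent of $d$.

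# Supplemental Material

Products of vectors are coordinatewise and $\|\cdot\|$ is the Euclidean norm. Square roots and logarithms in the procedures may be rounded, which affects only constants.

## A. Proof of Theorem 3

**Conflicts.** Let $V\subset\mathbb R^m$ be the space of evaluations of polynomials of degree at most $r$ in the histogram. Its dimension is at most $D=(L+1)^r$.

Start with all bags. If no element of $V$ has strictly the correct sign on all remaining bags, Gordan's theorem gives a vector $z\perp V$ supported on them, with $y_Bz_B\ge0$ and $\|z\|_1=1$. Linear programming finds one with at most $D+1$ nonzero entries. Remove its support and repeat until the remaining bags can be fitted.

If at most $\varepsilon m/2$ bags were removed, return the fitting polynomial. Otherwise we have vectors $z^1,\dots,z^S$ with disjoint supports, where $S\ge\varepsilon m/(2D+2)$.

**Pruning.** Let $\nu=1/(m^2N^{2r}\Gamma)$ and $\beta=2D\Lambda/S\ge1/m$. On $V$, consider the quadratic form
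$$F(a)=\nu\|a\|^2+\sum_{i\text{ retained}}\|z^ia\|^2.$$
While some retained $i$ satisfies $\|z^ia\|^2>\beta F(a)$ for some $a\in V$, discard that $i$. Testing this is a test of positive semidefiniteness.

Each step multiplies $\det F$ by less than $1-\beta\le e^{-\beta}$. Since $\nu\|a\|^2\le F(a)\le(1+\nu)\|a\|^2$ throughout, there are at most $D\Lambda/\beta=S/2$ steps. Let $z$ be the sum of the retained vectors, and return an orthonormal basis $\mathcal W$ of $zV$.

**Expansion of the rule.** Let $\zeta$ be complex with $|\zeta|\le1/4$, and put $E_c=1+\eta_c(e^\zeta-1)$. For $x\in c$ we have $e^{\zeta f(x)}=E_c+(e^\zeta-1)u(x)$. Multiplying over $B$ gives
$$e^{\zeta K_B}=\sum_{j\ge0}\sum_{\mathbf c\in\Pi^j}R_{\mathbf c}(B)G_{\mathbf c}(\zeta),\qquad G_{\mathbf c}(\zeta)=\frac{(e^\zeta-1)^j}{j!}\prod_cE_c^{\,n_c(B)-j_c}.$$
Here $R_\emptyset=1$ and $j_c$ is the multiplicity of $c$ in $\mathbf c$. Each $G_{\mathbf c}$ is analytic in the disc, even if an exponent is negative. Apply $Q_B(\partial_\zeta)$ at $\zeta=0$. Terms with $j>r$ vanish, so
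$$Q_B(K_B)=\sum_{j=0}^r\sum_{\mathbf c\in\Pi^j}a_{\mathbf c}(B)R_{\mathbf c}(B),\qquad a_{\mathbf c}(B)=Q_B(\partial_\zeta)G_{\mathbf c}(0). \tag{3}$$

The derivative $G_{\mathbf c}^{(k)}(0)$ is a polynomial of degree at most $k$ in the histogram. The coefficient of $\partial_\zeta^k$ in $Q_B$ has degree at most $r-k$ in $N_B=\sum_cn_c(B)$. Hence $a_{\mathbf c}\in V$.

**Size of the coefficients.** Put $\rho=4LW$ and $\tilde G=e^{-\zeta K_B}G_{\mathbf c}$. We have
$$\log E_c=\eta_c\zeta+O(|\zeta|^2),\qquad\Big|K_B-\sum_c\eta_cn_c(B)\Big|\le LW,\qquad N\le\rho^2.$$
Thus $|\tilde G|=O(\rho^{-j})$ on the circle $|\zeta|=1/\rho$. Cauchy's estimate gives $|\tilde G^{(k)}(0)|=O(\rho^{k-j})$ for $k\le r$. Since $a_{\mathbf c}(B)=Q_B(K_B+\partial_\zeta)\tilde G(0)$, condition (1) yields
$$|a_{\mathbf c}(B)|\le O(\rho^{-j})\prod_i\big(|K_B-t_i(N_B)|+\rho\big)\le b_j|Q_B(K_B)|, \tag{4}$$
where $b_j=O\big(W^{-j}(LW/\sqrt N)^r\sqrt\Gamma\big)$.

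**The contrast.** Definition 2 implies $\Gamma^{-1/2}\le|Q_B(K_B)|\le N^r$. As $z_B$ has the sign of the label,
$$M:=\sum_Bz_BQ_B(K_B)=\sum_B|z_B||Q_B(K_B)|\ge\Gamma^{-1/2}.$$
Substitute (3). The term $j=0$ vanishes because $z\perp V$. So some $\mathbf c$ of length $1\le j\le r$ satisfies
$$\langle za,R_{\mathbf c}\rangle\ge M/(rL^r),\qquad a=a_{\mathbf c}. \tag{5}$$

Let $X=\|za\|^2$ and $Y=\beta b_j^2M^2$. By (4), $\|za\|_1\le b_jM$ and $\nu\|a\|^2\le b_j^2/(m\Gamma)\le Y$. Disjointness of the supports and the pruning rule give
$$X=\sum_{i\text{ retained}}\|z^ia\|^2\le\sqrt{\beta F(a)}\,\|za\|_1\le\sqrt{Y(X+Y)}.$$
Therefore $X\le2Y$. Expanding $za$ in the basis $\mathcal W$ and using (5), we find $w\in\mathcal W$ with
$$|\langle w,R_{\mathbf c}\rangle|\ge\frac{1}{rL^rb_j\sqrt{2\beta D}}.$$
Since $\beta=O(D^2\Lambda/(\varepsilon m))$ and $D=O(L^r)$, this implies (2). ∎

## B. Proof of Theorem 4

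Given the counts, list the instances by bag, cell and type. They are then independent, with laws $P_c^\pm$. Cells with $n_c=0$ are ignored.

For $\phi:\mathcal X\to\{0,1\}$, put $M_c(\phi)=\eta_c\mathbb E_{P_c^+}\phi+(1-\eta_c)\mathbb E_{P_c^-}\phi$. An instance $x$ of given type in cell $c$ satisfies
$$\mathbb E\phi(x)=M_c(\phi)+u(x)\Delta_c(\phi). \tag{6}$$
The observable quantity
$$\hat M_c(\phi)=\|n_c\|^{-2}\sum_Bn_c(B)\sum_{x\in B\cap c}\phi(x)$$
lies in $[0,1]$ and has mean $M_c(\phi)$. For $w\in\mathcal W$ and $\mathbf c\in\Pi^j$, define the observable statistic
$$T(\phi_1,\dots,\phi_j)=W^{-j}\sum_Bw_B[\hat\psi_1,\dots,\hat\psi_j]_B,\qquad\hat\psi_i=(\phi_i-\hat M_{c_i}(\phi_i))1_{c_i}.$$

**A finite family of queries.** Draw two independent batches of $\lceil\log_3(3L/\delta')\rceil$ random seeds for $\mathcal L$. We stop $\mathcal L$, with a constant output, if it exceeds its time or query bound. Every answer given to it is rounded to a grid in $[0,1]$ with spacing at most $\tau/2$ and at most $4/\tau$ points, including both endpoints.

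Let $\mathcal F$ contain all functions $\chi(\cdot,0)$, $\chi(\cdot,1)$ and $h$ that can arise from these seeds and grid answers. This family is independent of the sample, and each seed contributes at most $(2q+1)(4/\tau)^q$ functions. Set $\ell=C(q/\tau)\ln(mNL/\delta')$ for a large constant $C$.

**A deterministic bound.** Inclusion–exclusion over the partitions $\pi$ of $\{1,\dots,j\}$ gives
$$[\psi_1,\dots,\psi_j]_B=\sum_\pi\prod_{I\in\pi}\Big((-1)^{|I|-1}(|I|-1)!\sum_{x\in B}\prod_{i\in I}\psi_i(x)\Big).$$
The absolute values of the coefficients sum to $j!$. Suppose all $|\psi_i|\le1$ and $Z\ge\sqrt N$. Then the sum over $x$ for a block with $|I|\ge2$ is at most $N\le Z^{|I|}$ in absolute value. If also $|\sum_{x\in B}\psi_i(x)|\le Z$ for $i\ge2$, it follows that
$$|[\psi_1,\dots,\psi_j]_B|\le j!\,Z^{j-1}\sum_{x\in B}|\psi_1(x)|. \tag{7}$$
If this condition holds for $i=1$ as well, the left side is at most $j!Z^j$.

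**Concentration.** We claim that, with probability at least $1-\delta'/3$, for all cells, all $w\in\mathcal W$ and all functions in $\mathcal F$,
$$|\hat M_c(\phi)-M_c(\phi)|\le\sqrt{N\ell}/\|n_c\|, \tag{8}$$
$$\Big|T(\phi_1,\dots,\phi_j)-W^{-j}\langle w,R_{\mathbf c}\rangle\prod_i\Delta_{c_i}(\phi_i)\Big|\le\xi, \tag{9}$$
where $r!\sqrt\ell\le\xi=O(\ell^{(r+1)/2})$. Each use of Hoeffding's inequality below fails with probability at most $2e^{-2\ell}$, and the choice of $\ell$ permits a union bound.

Inequality (8) follows from $\sum_Bn_c(B)^3\le N\|n_c\|^2$. For (9), let $\psi_i=(\phi_i-M_{c_i}(\phi_i))1_{c_i}$ and $X_B=[\psi_1,\dots,\psi_j]_B$. By (6) and independence,
$$\mathbb EX_B=R_{\mathbf c}(B)\prod_i\Delta_{c_i}(\phi_i).$$

If $j=1$, Hoeffding's inequality over instances puts $\sum_Bw_BX_B$ within $\sqrt{N\ell}$ of its mean.

If $j\ge2$, it gives $|\sum_{x\in B}\psi_i(x)|\le W+\sqrt{N\ell}$ for each bag. In that event $|X_B|\le j!Z^j$, where $Z=3\sqrt\ell\,W$. Clip each $X_B$ at this level. Since $|X_B|\le N^r$ always, clipping changes the mean of $\sum_Bw_BX_B$ by at most $2r\sqrt mN^re^{-2\ell}\le1$. Hoeffding's inequality over bags then puts $\sum_Bw_BX_B$ within $2j!Z^j\sqrt\ell+1$ of its mean.

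Finally, replace $\psi_i$ by $\hat\psi_i$, one index at a time. For $j\ge2$, all sums over a bag remain bounded by $Z$, by (8). By (7), (8) and Cauchy–Schwarz, each replacement changes the total by at most
$$j!Z^{j-1}\frac{\sqrt{N\ell}}{\|n_{c_i}\|}\sum_B|w_B|n_{c_i}(B)\le j!Z^{j-1}\sqrt{N\ell}.$$
This bound also holds for $j=1$, and (9) follows. Assume (8) and (9) from now on.

**Reliable cells.** Put $A_0=32\xi/(\tau\theta)$ and $A=2A_0(2/\tau)^{r-1}$. Call a cell *reliable* if it contains sampled instances of both types and $|\hat M_c-M_c|\le\tau/8$ on $\mathcal F$.

If $|\langle w,R_{\mathbf c}\rangle|\ge A_0W^j/2$, every cell $c$ of $\mathbf c$ is reliable. Indeed, in a cell with one type all sampled residuals vanish, which would force $R_{\mathbf c}=0$. Moreover, (7) gives $|\langle w,R_{\mathbf c}\rangle|\le j!W^{j-1}\|n_c\|$, so the error in (8) is at most $2\xi/A_0\le\tau/8$.

**Simulation.** On a cell $c$, we run $\mathcal L$ for the distribution $(P_c^++P_c^-)/2$. By (6), the true value of a query, with $\chi_b=\chi(\cdot,b)$, is
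$$\tfrac12\big(M_c(\chi_1)+(1-\eta_c)\Delta_c(\chi_1)+M_c(\chi_0)-\eta_c\Delta_c(\chi_0)\big). \tag{10}$$

Suppose $c$ contains both types, and fix an answering rule independent of a batch of seeds. For the analysis, replace its invalid answers by true values. Against this valid oracle, some seed of the batch yields $h$ with $\Delta_c(h)\ge1-\theta/2$, except with probability $\delta'/(3L)$. If all original answers on that seed's run are valid, the original run has the same output.

**First stage.** On every cell, run $\mathcal L$ with the first batch. Answer by (10), with $\hat M_c$ in place of $M_c$ and $0$ in place of $\Delta_c$. Let $\mathcal P_c$ list all functions $\chi_0,\chi_1,h$ encountered.

Except with probability $\delta'/3$, every reliable cell has some $\phi\in\mathcal P_c$ with $|\Delta_c(\phi)|\ge\tau/2$. For if no queried function has this property, every answer is within $\tau/8+\tau/2+\tau/4<\tau$ of the truth, and then an output has it.

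**Second stage.** Enumerate all $w\in\mathcal W$, $\mathbf c\in\Pi^j$ and $\phi_i\in\mathcal P_{c_i}$ for $2\le i\le j$. Put $t(\phi)=T(\phi,\phi_2,\dots,\phi_j)$. By (9), on $\mathcal F$,
$$|t(\phi)-\lambda\Delta_{c_1}(\phi)|\le\xi,\qquad\lambda=W^{-j}\langle w,R_{\mathbf c}\rangle\prod_{i\ge2}\Delta_{c_i}(\phi_i). \tag{11}$$

Enumerate also all nonzero integers $\tilde\lambda$ with $|\tilde\lambda|\le mN^r$, and all $\tilde\eta$ in a $\tau/8$-grid of $[0,1]$. Run $\mathcal L$ on $c_1$ with the second batch. Answer by (10), with $\hat M_{c_1}$, $\tilde\eta$ and $t/\tilde\lambda$ in place of $M_{c_1}$, $\eta_{c_1}$ and $\Delta_{c_1}$. Give each output $h$ the score $|t(h)|$. Return the pair $(c_1,h)$ of largest score if that score is at least $A_0$, and fail otherwise. For fixed $r$ this takes polynomial time.

Let $\lambda^*$ be the largest $|\lambda|$ in the enumeration. If $\lambda^*<A_0/2$, then (11) makes the procedure fail.

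Otherwise fix a choice attaining $\lambda^*$. It is independent of the second batch, and its cell $c_1$ is reliable. For the nearest $\tilde\lambda$ and $\tilde\eta$,
$$|t/\tilde\lambda-\Delta_{c_1}|\le(\xi+\tfrac12)/|\tilde\lambda|\le\tau/4.$$
Every rounded answer is thus within $\tau/8+\tau/4+\tau/8+\tau/4<\tau$ of the truth. Except with probability $\delta'/3$, some score is at least $\lambda^*(1-\theta/2)-\xi$. By (11), the winning pair $(c,h)$ then satisfies
$$|\Delta_c(h)|\ge1-\theta/2-2\xi/\lambda^*\ge1-\theta.$$
If it is returned, its own $\lambda$ is nonzero, so $c$ contains both types. This proves part 1.

Under the hypothesis of part 2, all cells of $\mathbf c$ are reliable. The first stage gives $\lambda^*\ge A(\tau/2)^{j-1}\ge2A_0$, so the best score is at least $A_0$. ∎

## C. Proof of Theorem 1

**Parameters.** For an integer constant $C$ chosen below and a sufficiently large integer constant $s_0\ge4(C+2)$, set
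$$s=s_0+\Big\lceil\sqrt{\log_2\tfrac{\Gamma Nd}{\varepsilon\delta}}\Big\rceil,\qquad\theta=2^{-s},\qquad H=4(C+2)s,$$
$$L=2^H,\qquad\delta'=\frac{\delta}{(r+3)L},\qquad m=\Big\lceil\frac\Gamma\varepsilon(dL)^C\Big\rceil.$$
For large $s_0$ we have $\log(mNL\Gamma/\delta')\le dL$. Hence $A$, $\Lambda$ and $D=(L+1)^r$ are at most $(dL)^{O(1)}$, with exponents independent of $C$. Choose $C$ so that two conditions hold:

- With $W=A\sqrt N$, the right side of (2) is at least $AW^j$.
- With probability $1-\delta'$, every classifier of empirical error at most $\varepsilon/2$ in a given class of VC dimension at most $D$ has true error at most $\varepsilon$. By [6], $O((D\log\frac1\varepsilon+\log\frac1{\delta'})/\varepsilon)$ examples suffice for this.

The parameters also satisfy
$$\log_2(mNL/\delta')\le(C+2)(s^2+H)\le sH/2. \tag{12}$$

**One round.** Assume inductively that the tree has depth at most $H$, and that every earlier split had $|\Delta_c(h)|\ge1-\theta$. Each child $c'$ of a split cell $c$ then receives at most a fraction $\theta$ of one source's mass in $c$. Thus
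$$P^+(c')P^-(c')\le\theta\,P^+(c)P^-(c).$$
A cell of depth $H$ therefore has mass at most $\theta^{H/2}$ under one of the sources. By (12), no such cell contains sampled instances of both types, except with probability $mNL\theta^{H/2}\le\delta'$.

The partition is independent of the fresh bags, and signs of polynomials of degree at most $r$ in its histogram have VC dimension at most $D$. So a classifier output in step 1 has error at most $\varepsilon$, except with probability $\delta'$.

Suppose step 1 gives no output. If step 2 fails, Theorem 4 implies $|U_c(B)|<A\sqrt N$ for all $c,B$. Theorem 3 and the choice of $C$ then give a contrast of at least $AW^j$, so step 3 succeeds. In either case a cell containing both types is split, with $|\Delta_c(h)|\ge1-\theta$. That cell has depth less than $H$, which maintains the induction.

**Termination.** A tree of depth at most $H$ has fewer than $L$ splits, so the algorithm stops within $L$ rounds. We abort if no split is found or the depth bound is violated. Each round has at most $r+3$ failure events, each of probability at most $\delta'$, for a total of at most $\delta$. The number of bags is at most $Lm=(\Gamma/\varepsilon)d^{O(1)}2^{O(s)}$, which is the stated bound. Every round takes polynomial time. ∎

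## D. Proof of Theorem 2

**The halfspaces.** Let $s=\lceil(\log_2N)^{2/3}\rceil$, and let $p=2^{-k}\in[1/N,1/2]$ be chosen later. Index $k2^s$ coordinates by pairs $(a,b)$, where $b\in\mathbb F_{2^s}$ and $a$ ranges over $k$ fixed field elements. Let $\mathcal S$ be the family of graphs of polynomials of degree at most $s$. If $k>s$, it has $2^{s(s+1)}=N^{\omega(1)}$ members of size $k$, with pairwise intersections at most $s$.

Add a coordinate $x_0$, and pad to dimension $d=1+2^s\lceil\log_2N\rceil=N^{o(1)}$. For $S\in\mathcal S$ put
$$f_S(x)=1\Big[kx_0+\sum_{i\in S}x_i\ge k\Big].$$
Fix a point $x^*$ with $x_0^*=1$, and let $\mathcal U$ be uniform on $\{x_0=0\}$. Under $\mathcal U$, $f_S$ has mean $p$. The negative source is $\mathcal U(\cdot\mid f_S=0)$. The positive source draws from $\mathcal U(\cdot\mid f_S=1)$ with probability $\alpha$, and is $x^*$ otherwise.

**A reference law.** Let $\mathcal D_S$ be the law of a labeled bag. Let $\omega$ record the label, the bag size and the number of copies of $x^*$. Its law does not depend on $S$. Under the reference law $\mathcal D_0$, $\omega$ has this same law, and the remaining $n(\omega)$ instances are i.i.d. from $\mathcal U$.

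If $J$ counts the positives among these instances, the likelihood ratio $\ell_S=d\mathcal D_S/d\mathcal D_0$ is the ratio of the probabilities of $J$ under $\mathcal D_S(\cdot\mid\omega)$ and $\mathrm{Bin}(n(\omega),p)$. Each construction below has three properties:

- (a) Given $\omega$, these two laws of $J$ have equal moments of all orders less than $r$.
- (b) $\mathbb E_0\ell_S^2\le\beta$ for a constant $\beta\ge1$.
- (c) Every bag classifier has error at least $1/8$ under $\mathcal D_0$.

**These properties force $m\ge p^{-r}N^{-o(1)}$.** Given $\omega$, expand $\ell_S-1$ in products of the standardized bits $f_S(x_i)$. By symmetry and (a), only products of at least $r$ bits occur. For $S\ne S'$, the correlation of $f_S$ and $f_{S'}$ under $\mathcal U$ is
$$\frac{p(2^{|S\cap S'|}-1)}{1-p}\in\big[0,\min\{1,2^{s+1}p\}\big].$$
Parseval's identity therefore gives
$$|\mathbb E_0(\ell_S-1)(\ell_{S'}-1)|\le\gamma:=\beta(2^{s+1}p)^r.$$

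Suppose $1\le m\le1/(1024\gamma)$. Then $k>s$ and $m^*:=1/(4\gamma)\ge256m$. Answers valid for $\mathrm{VSTAT}(m^*)$ are valid for $\mathrm{VSTAT}(m)$.

Fix a query $h$. Let $\mathcal B$ be the set of $S$ for which $v_0=\mathbb E_0h$ is not a valid answer of $\mathrm{VSTAT}(m^*)$. For $S\in\mathcal B$, put $v=\mathbb E_Sh$ and $e_S=|v-v_0|$. Then
$$\operatorname{Var}_0h\le v_0(1-v_0)\le v(1-v)+e_S<2m^*e_S^2.$$
Since $e_S=|\mathbb E_0(h-v_0)(\ell_S-1)|$, Cauchy–Schwarz gives
$$\Big(\sum_{S\in\mathcal B}e_S\Big)^2\le\operatorname{Var}_0h\cdot\big(|\mathcal B|\beta+|\mathcal B|^2\gamma\big).$$
Together these imply $|\mathcal B|\le4m^*\beta\le p^{-r}\le N^r$.

Run the algorithm on the answers of $\mathcal D_0$, and count the error of its output as one more query. For every choice of its random bits, all these answers are valid for a fraction $1-o(1)$ of $\mathcal S$. For such $S$, (c) makes the error at least $1/8-1/32>1/20$. By averaging, the algorithm fails with probability $1-o(1)$ for some $S$, against the oracle that answers $v_0$ whenever this is valid. Hence $m>1/(1024\gamma)=p^{-r}N^{-o(1)}$.

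In all three constructions, the label is uniform on $\{\pm1\}$.

**Part 1.** Exchanging the sources and the labels replaces $\mu$ by $N+1-\mu$, so assume $\mu\le(N+1)/2$. Use bags of size $N$, with $K_B=\mu$ or $\mu-1$ according to the label. Take $\alpha=1/(2\mu)$ and $4\le Np<8$. Property (a) is vacuous for $r=1$.

Here $\omega$ determines $J$. Given $K_B=K$, we have $\Pr(J=i)\le2^{-i}/i!$. Since $(N-K)p\ge1$, the corresponding binomial probability is
$$\binom{N-K+i}{i}p^i(1-p)^{N-K}\ge\frac{e^{-16}}{i!}.$$
So $\mathbb E_0\ell_S^2=\mathbb E_S\ell_S\le2e^{16}$, which is (b).

Under $\mathcal D_0$, the bag is independent of its label given the number of copies of $x^*$. That number equals $\mu-1$ jointly with a negative label with probability $\frac12(1-\alpha)^{\mu-1}\ge\frac14$. It does so jointly with a positive label with probability $\frac12\mu\alpha(1-\alpha)^{\mu-1}\ge\frac18$. This gives (c).

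**Part 2.** Take $\alpha=1$ and bag size $n=\mu_12^k\in(N/2,N]$, so that $np=\mu_1$. Positive bags have $K_B=\mu_1$. Negative bags have $K_B\in\{\mu_1-1,\mu_2+1\}$, with mean $\mu_1$. This gives (a) for $r=2$.

The binomial probabilities of these three counts tend to positive Poisson probabilities, which gives (b). Under $\mathcal D_0$ the label is independent of the bag, which gives (c).

**Part 3.** Take $\alpha=1$ and bag size $N$, so that (c) holds as in part 2.

The Hobby–Rice theorem [13] states that, for any $r$ integrable functions on an interval, some $\pm1$-valued function with at most $r$ sign changes is orthogonal to all of them. After a quantile transform, it gives such a function $\chi$ on $\mathbb R$, orthogonal under the standard Gaussian law to the entries of $v(z)=(1,z,\dots,z^{r-1})^T$. It has exactly $r$ sign changes $\zeta_1,\dots,\zeta_r$, since otherwise a polynomial of degree less than $r$ would share its sign.

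Let $C$ be a large constant and $g\le\sqrt N/(2C)$. Choose $p=2^{-k}$ with $\sigma^2=Np(1-p)\in[C^2g^2,2C^2g^2]$. Let $K\sim\mathrm{Bin}(N,p)$ and $Z=(K-Np)/\sigma$. Let $I_\pm$ be the set $\{\chi=\pm1\}$ with the $1/C$-neighborhoods of the $\zeta_i$ removed. Fix nondegenerate compact intervals $I_\pm^0$ in the interior of $\{\chi=\pm1\}$.

As $C\to\infty$, uniformly in $N$ and $g$, $Z$ converges in law to the standard Gaussian and has bounded moments of every order. Hence
$$\mathbb E\big[(1-2\cdot1_{I_\pm}(Z))\,v(Z)\big]\to0,$$
while $\mathbb E[1_{I_\pm^0}(Z)v(Z)v(Z)^T]$ tends to a positive definite matrix. So there are vectors $a_\pm\to0$ for which
$$\varrho_\pm(z)=2\cdot1_{I_\pm}(z)+a_\pm^Tv(z)\,1_{I_\pm^0}(z)$$
satisfies $\mathbb E[\varrho_\pm(Z)v(Z)]=\mathbb Ev(Z)$. For large $C$, $\varrho_\pm$ is supported on $I_\pm$ and takes values in $[0,3]$.

Given the label $\pm1$, draw $K_B$ with density $\varrho_\pm(Z)$ relative to $\mathrm{Bin}(N,p)$. This gives (a) and (b). The labels follow the rule with thresholds $t_i=Np+\sigma\zeta_i$, which lie in $[0,N]$ for large $C$, and the gap is at least $\sigma/C\ge g$. Finally $p\le4C^2g^2/N$, so $m\ge(N/g^2)^rN^{-o(1)}$. ∎
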